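\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Sparse Lower Bound for\\ Private Counting Under Continual Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{private counter} watches a stream for $T$ time steps and, after each step, publishes an estimate of how many events it has seen, subject to event-level differential privacy. Cohen, Lyu, Nelson, Sarl\'os and Stemmer (2024) proved that on streams with $n$ events the error must be $\Omega(\min\{n,\log T\})$, even under approximate privacy. Their proof tailors a stream to the given algorithm by repeated bisection and analyzes it with a potential function.

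We give a proof that needs neither bisection nor a potential. One random stream is hard for all algorithms: \emph{events arrive at random, and the arrival rate triples after each event}. If $q_i$ is the probability that an $(\eps,\delta)$-private algorithm halts on this stream between the $i$th event and the next, then
\[
q_i\le \tfrac12 e^{\eps}\,q_{i-1}+\delta .
\]
Summing this inequality over $i$ gives the lower bound, in the full parameter range of the original theorem.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{DMNS06} limits what the output of a computation can reveal about any single record. In the \emph{continual observation model} \citep{DNPR10,CSS11} the records arrive over time, an answer is due at every step, and the guarantee must cover the whole history of answers. We revisit the basic lower bound for counting rare events in this model.

The setting is as follows. A \emph{stream} is a vector $D=(\Delta_1,\dots,\Delta_T)\in\{0,1\}^T$, whose ones are called \emph{events}. The \emph{count} at time $t$ is $n_t=\Delta_1+\dots+\Delta_t$. An algorithm is \emph{online} if its output at time $t$ is determined by $\Delta_1,\dots,\Delta_t$ and its random coins. A \emph{counter} is an online algorithm with real outputs $y_1,\dots,y_T$, and its \emph{error} is $\max_{t\in[T]}|y_t-n_t|$. Logarithms are to base $2$.

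\begin{definition}[\citealp{DMNS06}]
An algorithm $\calA$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\calA(D)\in F]\le e^{\eps}\Pr[\calA(D')\in F]+\delta$ whenever $F$ is a set of output sequences and the streams $D,D'$ differ in at most one position.
\end{definition}

\begin{remark}
One may also allow several events per step, or streams that are chosen adaptively. Both changes make the algorithm's task harder, so the lower bounds below continue to hold.
\end{remark}

\subsection{Prior Works on Private Counting}

\paragraph{Upper bounds.}
For constant $\eps$, the tree mechanism of \citet{DNPR10} and \citet{CSS11} has error polylogarithmic in $T$. \citet{DNRR15} reduced this to $O(\log T+\mathrm{polylog}\,n)$ for streams with at most $n$ events. An \emph{offline} algorithm, which sees the entire stream before answering, can do much better when $\delta>0$: the dependence on $T$ drops to $\tilde O(\log^* T)$ \citep{CLNSS23}.

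\paragraph{Lower bounds.}
Three lines of work are relevant.
\begin{enumerate}
\item[(1)] Several bounds hold even offline. These include $\Omega(\log T)$ for $\delta=0$ \citep{DNPR10} and $\Omega(\min\{\log n,\log T\})$ for small $\delta>0$ \citep{HUU23}. For streams with no limit on the number of events, \citet{BDL26} and \citet{HL26} recently obtained tight bounds. Because of the offline upper bound, an argument that applies offline cannot give $\Omega(\log T)$ when $n$ and $1/\delta$ are of order $\log T$.

\item[(2)] \citet{CLNSS24} proved the online bound $\Omega(\min\{n,\log T\})$ that is our subject. Theirs is the closest work to ours, and the simplest earlier proof we know. It maintains a time window, compares the algorithm's halting probabilities on the two halves, inserts an event in the lighter half, and recurses there. One claim identifies a running total with the final halting probability. A second claim bounds this total by means of a weighted potential.

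\item[(3)] Related bounds are known for private online learning. \citet{DSS24} and \citet{LWY24} build their streams from the learner's output probabilities. \citet{San26} uses a random stream that does not depend on the learner. It is generated by recursing into random thirds of a window and is analyzed with variance potentials.
\end{enumerate}

\subsection{Our Contributions}

We give a short, self-contained proof of the main theorem of \citet{CLNSS24}. Their Theorem~5 states it with $\eps=0.1$ and error $\Omega(n)$.

\begin{theorem}\label{thm:counter}
Let $n,T$ be integers with $1\le n\le\frac12\log T$, and let $\eps\le\frac12$ and $\delta\le\frac1{100n}$. For every $(\eps,\delta)$-DP counter there is a stream with at most $n$ events on which its error is at least $n/2$ with probability greater than $0.01$.
\end{theorem}

\paragraph{The threshold monitor problem.}
Like Cohen et al., we work with an easier task that they introduced, in which the algorithm only has to decide when to stop.

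\begin{problem}[\citealp{CLNSS24}]\label{prob:monitor}
A \emph{monitor} is an online algorithm that at each step either outputs $\bot$ and continues, or outputs $\top$ and halts. For an integer threshold $k\ge1$, a run \emph{succeeds} if it outputs no $\top$ at a time with $n_t<k/2$ and no $\bot$ at a time with $n_t\ge k$.
\end{problem}

\begin{theorem}\label{thm:monitor}
Let $1\le k\le\frac12\log T$, $\eps\le\frac12$ and $\delta\le\frac1{100k}$. No $(\eps,\delta)$-DP monitor succeeds with probability at least $0.99$ on every stream.
\end{theorem}

This contains both of their statements about monitors (their Theorems~7 and~13).

Two further ideas in our proof come from \citet{CLNSS24}: to add events one at a time on geometrically shrinking time scales, and to use the online property to offset each privacy loss $e^\eps$ by a factor $\frac12$. What is new is the source of that factor. We make the gaps between events memoryless, and the factor $\frac12$ becomes a property of two geometric random variables. There is then no stream to search for, no nested windows, and no potential. The random stream itself is a discrete-time version of the classical pure birth process \citep[Chapter~XVII]{Fel68}.

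\subsubsection{Application: an average-case lower bound}

Our key inequality assumes nothing about accuracy. As a by-product, it shows that private algorithms usually fail on one explicit input distribution.

\begin{corollary}\label{cor:average}
Let $1\le k\le\frac12\log T$ and $\eps\le\frac12$, and draw a stream (with at most $k$ events) from the distribution of Section~\ref{sec:details}. Every $(\eps,\delta)$-DP monitor succeeds with probability at most
\[
6k\delta+(5/6)^{k/2}+\tfrac32\,(3/4)^k .
\]
The same bound holds for the probability that an $(\eps,\delta)$-DP counter has error less than $k/4$.
\end{corollary}

\section{A Lower Bound for Monitors and Counters}

\subsection{Proof Overview}

Let an event occur at each step with probability $3^{i-k}$, where $i$ is the number of earlier events, until there are $k$ of them. Call the period from the $i$th event to the next one \emph{phase $i$}.

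Consider the chance that a private monitor halts in phase $i$, and withhold the $i$th event from its input. By privacy, it still halts in phase $i$ with comparable probability. But now it has no information about when phase $i$ begins or ends, so it is guessing. Since the rate triples, \emph{every} guess is at least twice as likely to fall in phase $i-1$ as in phase $i$. Finally, a halt in phase $i-1$ precedes the withheld event, so it would have happened on the real input too.

Hence, up to an additive $\delta$, the halting probability shrinks by a factor $e^\eps/2<1$ from each phase to the next. A monitor that rarely halts in phase $0$ therefore rarely halts in time.

\subsection{The Formal Details}\label{sec:details}

Call a run of a monitor \emph{bad} if it outputs $\top$ when the count is $0$, or outputs $\bot$ when the count is $k$. Theorems~\ref{thm:counter} and~\ref{thm:monitor} both follow from the next statement.

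\begin{theorem}\label{thm:main}
Let $k\ge1$, $T\ge4^k$, $\eps\le\frac12$ and $\delta\le\frac1{100k}$. For every $(\eps,\delta)$-DP monitor $\calA$ there is a stream with at most $k$ events on which the run of $\calA$ is bad with probability greater than $0.01$.
\end{theorem}

\paragraph{The hard distribution.}
Let $G_0,\dots,G_k$ be independent geometric random variables on $\{1,2,\dots\}$, where $G_i$ has success probability $3^{i-k}$. (In particular $G_k=1$. We use the convention $0^0=1$.) Put $t_0=0$, and for $0\le i\le k$ define
\[
t_{i+1}=t_i+G_i,\qquad I_i=[t_i,t_{i+1}).
\]
Let $D^{(i)}$ be the stream with events at the times $\{t_1,\dots,t_i\}\cap[T]$. The hard input is $D^{(k)}$. Its count equals $i$ at every time step in $I_i$.

Let $\tau_i\in[T]\cup\{\infty\}$ be the time at which $\calA$ halts on $D^{(i)}$, where $\infty$ means that it never halts. All these runs use the same coins, which are independent of $G_0,\dots,G_k$. The streams $D^{(k)}$ and $D^{(i)}$ agree before time $t_{i+1}$ and $\calA$ is online, so
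\begin{equation}\label{eq:online}
q_i:=\Pr[\tau_k\in I_i]=\Pr[\tau_i\in I_i]\qquad(0\le i\le k).
\end{equation}

\begin{claim}\label{claim:key}
If $\calA$ is $(\eps,\delta)$-DP, then $q_i\le\frac12e^\eps q_{i-1}+\delta$ for every $1\le i\le k$.
\end{claim}

\begin{proof}
We show that
\[
\Pr[\tau_i\in I_i]
\;\le\; e^\eps\Pr[\tau_{i-1}\in I_i]+\delta
\;\le\;\tfrac12e^\eps\Pr[\tau_{i-1}\in I_{i-1}]+\delta ,
\]
which is the claim by~\eqref{eq:online}. For the first inequality, fix $G_0,\dots,G_k$. Then $I_i$ is a fixed set, and $D^{(i)}$ and $D^{(i-1)}$ differ in at most one position. Apply privacy and average.

For the second, fix $t_1,\dots,t_{i-1}$ and the coins of $\calA$. This fixes $s=\tau_{i-1}-t_{i-1}$, while $G_{i-1}$ and $G_i$ remain independent and geometric, with parameters $p=3^{i-1-k}$ and $3p$. If $s<0$ or $s=\infty$, then $\tau_{i-1}$ lies in neither interval. Otherwise $\tau_{i-1}\in I_{i-1}$ has conditional probability $\Pr[G_{i-1}>s]=(1-p)^s$, and $\tau_{i-1}\in I_i$ has conditional probability
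\[
\Pr[G_{i-1}\le s<G_{i-1}+G_i]
=\sum_{u=1}^{s}p(1-p)^{u-1}(1-3p)^{s-u}
=\frac{(1-p)^s-(1-3p)^s}{2}.
\]
The latter is at most half of the former, and averaging finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that on every stream with at most $k$ events, the run is bad with probability at most $0.01$. Then $q_0\le0.01$. Let $Q=q_1+\dots+q_k$. Summing Claim~\ref{claim:key} over $i$ and using $e^{1/2}<\frac53$ gives $Q\le\frac56(q_0+Q)+k\delta$, that is,
\[
Q\le5q_0+6k\delta\le0.11 .
\]
On the other hand,
\[
\E[t_k]=3\,(1+3+\dots+3^{k-1})\le3\,(1+3)^{k-1}\le\tfrac34T ,
\]
so $\Pr[t_k<T]\ge\frac14$ by Markov's inequality. When $t_k<T$, a run on $D^{(k)}$ that is not bad halts in $[t_1,t_k]=I_1\cup\dots\cup I_k$. Hence $Q\ge0.99/4>0.11$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:counter} and~\ref{thm:monitor}]
A bad run does not succeed, which gives Theorem~\ref{thm:monitor}. Given a counter, take $k=n$ and halt at the first time that $y_t\ge n/2$. This monitor is online, and it is $(\eps,\delta)$-DP because it only reads the counter's outputs. In a bad run, either $n_t=0$ and $y_t\ge n/2$ for some $t$, or $n_t=n$ and $y_t<n/2$ for some $t$. In both cases the error is at least $n/2$, which gives Theorem~\ref{thm:counter}.
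\end{proof}

\begin{remark}
Theorem~\ref{thm:counter} also holds for streams with \emph{exactly} $n$ events if, as in \citet{CLNSS24}, one step may carry several events. The proof uses only the event $t_k<T$, so it applies to the first $T-1$ steps, and any missing events can be placed at step $T$.
\end{remark}

\section{The Average-Case Bound}

\begin{proof}[Proof of Corollary~\ref{cor:average}]
Let $Q_j=q_j+\dots+q_k$. The intervals $I_i$ are disjoint, so $Q_0\le1$. Summing Claim~\ref{claim:key} over $j\le i\le k$ gives $Q_j\le\frac56Q_{j-1}+k\delta$, and hence $Q_j\le(5/6)^j+6k\delta$. If $t_k\le T$, then a successful run on $D^{(k)}$ halts in some $I_i$ with $k/2\le i\le k$. The success probability is therefore at most $Q_{\lceil k/2\rceil}+\Pr[t_k>T]$. By Markov's inequality, $\Pr[t_k>T]\le\E[t_k]/4^k\le\frac32(3/4)^k$.

For a counter, apply this bound to the monitor that halts at the first time that $y_t\ge3k/4$. That monitor succeeds whenever the counter's error is less than $k/4$.
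\end{proof}

\end{document}
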